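# AdaFish revisited: A short convergence proof by averaging the update equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank fine-tuning of pretrained models makes matrix preconditioners affordable. The AdaFish optimizer of Hu and Li uses such a preconditioner, and their main theorem asserts an $\mathcal O(\epsilon^{-4})$ complexity. We give a short proof of this complexity by pairing the update equation with the step and averaging. The proof needs neither a Lyapunov function nor a recursion for the squared momentum error. The theorem is false as printed, in two respects: its dependence on the gradient bound and the damping is wrong, and it omits a restriction on the weight decay. We give counterexamples for both and prove the corrected theorem for the unmodified algorithm. The resulting complexity has a smaller condition-number factor than the one reached in the original proof. For a fixed second-moment parameter, our restriction on the weight decay has the best possible order.

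## 1 Introduction

A large pretrained model is often adapted to a new task by training a low-rank correction to its weights, as in LoRA (Hu et al., 2021). The usual optimizer for this purpose is AdamW (Loshchilov and Hutter, 2019). Hu and Li (2024) observed that an $r\times n$ factor has a generalized Fisher matrix of size only $r\times r$, and their method AdaFish uses a moving average of this matrix as its preconditioner. Their main theorem bounds the number of iterations needed to make the gradient of a dynamically regularized loss small.

Their analysis is modeled on that of AdamW by Zhou et al. (2024), whose weight decay decreases exponentially. The dynamic loss also appears in Xie et al. (2022). The simplest earlier proof of this type that we know is due to Guo et al. (2021), for diagonal preconditioners without weight decay. It derives a descent lemma by polarization, quotes a recursion for the squared momentum error from Wang et al. (2017), and combines the two under three step-size restrictions. Li et al. (2025, 2026) treat AdamW and Shampoo with a small constant weight decay and without bounded gradients. Their AdamW proof again combines polarization with an error recursion. Our aim is to prove the AdaFish guarantee without this machinery.

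Several ideas we use are known. The splitting of the momentum error into noise and lag appears in Liu et al. (2020), who handle the lag by a Lyapunov function, and in Cutkosky and Mehta (2020), whose normalized steps bound it automatically. Li et al. (2025) measure steps in the norm of the preconditioner and treat a small weight decay as a perturbation. Closing an estimate on the norms of whole sequences is the small-gain idea of Zames (1966).

### 1.1 Contributions

1. We prove the AdaFish guarantee by one averaged inequality with four terms, each controlled by one hypothesis. Without weight decay, the argument has a single step-size restriction and is complete after Steps 1 and 2 of Appendix A. Table 1 compares it with earlier proofs.

2. We keep the algorithm, both conclusions, the arbitrary second-moment parameter $\beta_2$, and the dependence of the complexity on $\epsilon,L,\Delta,\sigma,b$. For a preconditioner with condition number at most $\kappa$, we obtain a factor $\kappa^2$ where the calculations of Guo et al. and of Hu and Li give $\kappa^{2.5}$.

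3. We show that the printed statement cannot be proved. Its constants fail even without weight decay. For fixed $\beta_2$, a weight decay $\lambda=\mathcal O(\epsilon^2)$ is necessary, and our theorem shows that this order suffices. Any fixed $\lambda$ is covered when $\beta_2$ is close to one, at the cost of a logarithm.

### 1.2 Notations

Matrices carry the trace inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|$. For positive definite $v$, let $\|x\|_v^2=\langle x,vx\rangle$. The symbol $\preceq$ is the semidefinite order, and $H_T=\sum_{t=1}^T1/t$. For random sequences $x=(x_t)$ and $y=(y_t)$, put

$$
\langle x,y\rangle_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\langle x_t,y_t\rangle,\qquad \|x\|_T=\langle x,x\rangle_T^{1/2}.
$$

This is an $L^2$ inner product, so the Cauchy–Schwarz and triangle inequalities apply. Products of sequences are taken termwise.

**Table 1.** How the analyses control the momentum error.

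| Analysis | Preconditioner | Weight decay | Main tool |
|---|---|---|---|
| Guo et al. (2021) | diagonal | none | squared-error recursion added to a descent lemma |
| Hu and Li (2024) | matrix | unrestricted (see Section 5) | squared-error recursion and Lyapunov function |
| Li et al. (2025) | diagonal | small | squared-error recursion and Lyapunov function |
| This paper | matrix | small, or arbitrary with $\beta_2$ near 1 | triangle inequality for the averaged norm |

## 2 Preliminaries

We first recall the algorithm and the statement made about it.

### 2.1 AdaFish

Let $f(\theta)=\mathbb E_\xi[f(\theta;\xi)]$ for $\theta\in\mathbb R^{r\times n}$. Fix $\theta_0$, $\eta,\delta>0$, $\gamma,\lambda\ge0$ and $\beta_1,\beta_2\in[0,1)$. At iteration $t$, AdaFish draws a gradient estimate $g_t$ at $\theta_t$ from a batch of size $b$. Starting from $m_{-1}=0$ and $h_{-1}=0$, it sets

$$
\begin{aligned}
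m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, & \hat m_t&=m_t/(1-\beta_1^{t+1}),\\
h_t&=\beta_2h_{t-1}+(1-\beta_2)g_tg_t^\top, & \hat h_t&=h_t/(1-\beta_2^{t+1}),\\
v_t&=\gamma\hat h_t+\delta I, & \theta_{t+1}&=(1-\eta\lambda)\theta_t-\eta v_t^{-1}\hat m_t.
\end{aligned}\tag{1}
$$

The original listing has the exponent $t$ in the bias corrections, which divides by zero at $t=0$. We use the standard indexing. With several factors, $v_t$ acts blockwise and our proof is unchanged.

### 2.2 The published guarantee

The dynamic loss is $\tilde f_t(\theta)=f(\theta)+\frac\lambda2\|\theta\|_{v_t}^2$, so that $\nabla\tilde f_t(\theta_t)=\nabla f(\theta_t)+\lambda v_t\theta_t$. The conclusions sought are

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\tilde f_t(\theta_t)\|^2\le\epsilon^2,\qquad
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\theta_t-\theta_{t+1}\|_{v_t}^2\le\frac{\eta^2\epsilon^2}4.\tag{2}
$$

Let $L,\sigma,D_g,f^*$ be as in Assumption 1 below, and let $\Delta=f(\theta_0)-f^*$. Hu and Li assert (2) with $T=\mathcal O(T_*)$ for $\beta_1$ sufficiently close to one, every $\beta_2\in(0,1)$ and unrestricted $\lambda$, where

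$$
\eta\le\frac{\delta^{1.25}b\epsilon^2}{6(D_g^2+\delta)^{0.75}\sigma^2L},\qquad
T_*=\max\left\{\frac{D_g^{2.5}L\Delta\sigma^2}{\delta^{1.25}b\epsilon^4},\ \frac{D_g^2\sigma^4}{\delta b^2\epsilon^4}\right\}.\tag{3}
$$

Their appendix ties $\eta$ to $1-\beta_1$ and $T$ to $\eta$, and arrives at the factors $\kappa^{2.5}$ and $\kappa^2$ with $\kappa=(D_g^2+\delta)/\delta$. Its last equalities halve these exponents, which would suit the square-root preconditioner of AdamW but not that of (1).

## 3 A decomposition of the AdaFish step

### 3.1 Averaging weights

For $\beta\in[0,1)$, define

$$
w_t(\beta)=\frac1{1+\beta+\dots+\beta^t},\qquad A^\beta_tx=w_t(\beta)\sum_{i=0}^t\beta^{t-i}x_i.
$$

Thus $A_t^\beta x$ is a convex combination of $x_0,\dots,x_t$ whose largest weight is $w_t(\beta)$. For $t\ge1$,

$$
A_t^\beta x=(1-w_t(\beta))A_{t-1}^\beta x+w_t(\beta)x_t.\tag{4}
$$

In this notation, $\hat m_t=A_t^{\beta_1}g$ and $\hat h_t=A_t^{\beta_2}(gg^\top)$.

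**Lemma 1.** *We have $1-\beta\le w_t(\beta)\le1-\beta+\frac1{t+1}$. If $\|g_t\|\le D_g$ for all $t$ and $c\ge\gamma D_g^2+\delta$, then, with $v_{-1}=0$,*

$$
\|\hat m_t\|\le D_g,\qquad \delta I\preceq v_t\preceq cI,\qquad v_t-v_{t-1}\preceq c\,w_t(\beta_2)I.
$$

**Proof.** We have $w_t(\beta)-(1-\beta)=\beta^{t+1}w_t(\beta)$, and each of the $t+1$ summands of $1/w_t(\beta)$ is at least $\beta^{t+1}$. This gives the first claim. The bounds on $\hat m_t$ and $v_t$ follow by convexity, since $0\preceq g_tg_t^\top\preceq D_g^2I$. For $t\ge1$, (4) gives $v_t-v_{t-1}\preceq\gamma w_t(\beta_2)g_tg_t^\top$. For $t=0$, use $w_0=1$. ∎

### 3.2 Noise and lag

Write $\nabla_t=\nabla f(\theta_t)$. Define the scaled step, the noise and the lag by

$$
p_t=\frac{\theta_t-\theta_{t+1}}\eta,\qquad z_t=A_t^{\beta_1}(g-\nabla),\qquad \ell_t=A_t^{\beta_1}\nabla-\nabla_t.
$$

The update in (1) then reads

$$
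v_tp_t=\underbrace{\nabla_t+\lambda v_t\theta_t}_{\nabla\tilde f_t(\theta_t)}+\ell_t+z_t.\tag{5}
$$

The proof pairs (5) with $p$ to show that the steps are small on average. The same equation then shows that the gradients are small. The dependence of $v_t$ on $g_t$ causes no difficulty, because unbiasedness is used only to bound $z_t$, whose weights are deterministic.

## 4 Convergence analysis

We work under the following conditions.

**Assumption 1.** There are constants $f^*$ and $L,\sigma,D_g>0$ such that:

1. $f\ge f^*$.
2. $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.
3. For all $t$, we have $\mathbb E[g_t\mid g_0,\dots,g_{t-1}]=\nabla_t$, $\ \mathbb E\|g_t-\nabla_t\|^2\le\sigma^2/b$, and $\|g_t\|\le D_g$.

Hu and Li impose the first two conditions on every sample loss, which is stronger. The variance bound is the one their proof uses. Their displayed assumption reads $\mathbb E\|g_t-\nabla_t\|\le\sigma$, and under that reading everything below holds with $2D_g\sigma$ in place of $\sigma^2/b$.

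Fix any $c\ge\gamma D_g^2+\delta$, and put $\kappa=c/\delta$.

**Theorem 2.** *Under Assumption 1, let $\epsilon>0$ and run (1) with*

$$
1-\beta_1+\frac{H_T}T\le\frac{b\epsilon^2}{64\kappa\sigma^2},\qquad
\eta\le\frac{\delta(1-\beta_1)}{4L},\qquad
T\ge\frac{16c\Delta}{\eta\epsilon^2}.\tag{6}
$$

*Suppose that one of the following holds:*

*(a) $\beta_2$ is arbitrary and $\lambda\left(2c\|\theta_0\|/\epsilon+\sqrt\kappa\,\eta T\right)\le\frac14$;*

*(b) $0<\eta\lambda\le\frac14$ and $1-\beta_2+\dfrac{H_T}T\le\dfrac{\eta\epsilon^2}{16\lambda c^2R^2}$, where $R=\max\left\{\|\theta_0\|,\dfrac{D_g}{\lambda\delta}\right\}$.*

*Then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\tilde f_t(\theta_t)\|^2\le\epsilon^2,\qquad
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\theta_t-\theta_{t+1}\|_{v_t}^2\le\frac{\eta^2\epsilon^2}{4c}.\tag{7}
$$

*In particular, the choice $c=\max\{1,\gamma D_g^2+\delta\}$ gives (2).*

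*With $\alpha=\min\{1,b\epsilon^2/(128\kappa\sigma^2)\}$, the conditions (6) are met by*

$$
\beta_1=1-\alpha,\qquad\eta=\frac{\delta\alpha}{4L},\qquad
T=\left\lceil\max\left\{\frac{64\kappa L\Delta}{\alpha\epsilon^2},\frac4{\alpha^2}\right\}\right\rceil.\tag{8}
$$

*For $\alpha<1$, the iteration and stochastic gradient complexities of this choice are*

$$
T=\mathcal O\left(\kappa^2\max\left\{\frac{L\Delta\sigma^2}{b\epsilon^4},\frac{\sigma^4}{b^2\epsilon^4}\right\}\right),\qquad
Tb=\mathcal O\left(\kappa^2\max\left\{\frac{L\Delta\sigma^2}{\epsilon^4},\frac{\sigma^4}{b\epsilon^4}\right\}\right),
$$

*with absolute implied constants.*

The proof is in Appendix A. To interpret the two cases, fix the problem and $b$, and let $\epsilon\to0$. The choice (8) has $\eta T=\mathcal O(\epsilon^{-2})$. Case (a) therefore gives the $\mathcal O(\epsilon^{-4})$ complexity for every $\beta_2$ and every $\lambda$ up to a constant multiple of $\epsilon^2$.

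Case (b) allows any fixed $\lambda>0$. Keep $\beta_1$ and $\eta$ as in (8), take $1-\beta_2$ to be a small multiple of $\epsilon^4$, and enlarge $T$ to $\mathcal O(\epsilon^{-4}\log(1/\epsilon))$.

**Remark 3.** A decreasing weight decay, in the spirit of Zhou et al. (2024), is also covered. Use deterministic $\lambda_t\ge0$ in (1) and in $\tilde f_t$. Then (7) holds under (6), for every $\beta_2$, provided that

$$
\eta\lambda_0\le\frac14,\qquad
\lambda_t\le\frac{\lambda_{t-1}}{1+\kappa w_t(\beta_2)},\qquad
T\ge\frac{16\lambda_0c^2\|\theta_0\|^2}{\eta\epsilon^2}.
$$

The complexity is again $\mathcal O(\epsilon^{-4})$. This is proved at the end of Appendix A.

## 5 Counterexamples

Two scalar examples show why Theorem 2 departs from the printed statement. Both satisfy the original assumptions, including those on each sample loss.

### 5.1 The constants

**Proposition 4.** *Let $f(\theta;\xi)=M\sin\theta$, $\theta_0=0$ and $\gamma=b=1$, so that we may take $L=D_g=\sigma=\Delta=M$. Let $0<\delta\le M^2$ and $0<\epsilon\le M/2$, and let $\beta_1,\beta_2$ be arbitrary.*

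*(i) If $\lambda=0$ and $\eta$ satisfies (3), the first inequality of (2) forces $T\ge\frac38MT_*$.*

*(ii) For all $\eta$ and $\lambda$, the second inequality of (2) forces $T\ge2/\epsilon^2$.*

**Proof.** (i) Here $T_*=M^{6.5}/(\delta^{1.25}\epsilon^4)$, and (3) implies $\eta\le M^2/(6\epsilon^2T_*)$. As long as $\theta_0,\dots,\theta_t\in[-1,1]$, the gradients $g_0,\dots,g_t$ lie in $(M/2,M]$. Hence $v_t\ge M^2/4$ and $|\theta_{t+1}-\theta_t|\le4\eta/M$. By induction, every $t\le N:=M/(4\eta)$ has $|\theta_t|\le1$, and so $\nabla_t^2>M^2/4\ge\epsilon^2$. The first inequality of (2) thus requires $T-1>N$, and then

$$
T\epsilon^2\ge\frac{NM^2}4=\frac{M^3}{16\eta}\ge\frac38M\epsilon^2T_*.
$$

(ii) The term $t=0$ of the sum equals $\eta^2M^2/(M^2+\delta)\ge\eta^2/2$. ∎

Letting $M\to\infty$ in (i) refutes $T=\mathcal O(T_*)$, even for fixed $\delta$ and arbitrarily small $\epsilon$. In (ii), take $\delta=M^2$ and $\epsilon=M/2$, and let $M\to0$. Then $T_*=16$ while $T\ge8/M^2$, so no other step size rescues the printed bound. This example also explains why we take $c\ge1$ to pass from (7) to (2).

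### 5.2 The weight decay

Xie et al. (2023) noted that a regularizer which changes over time can prevent convergence to a nonzero stationary point. Li et al. (2025, 2026) give numerical evidence that the weight decay must be restricted, and Wang and Ning (2026) construct nonconvergent trajectories of continuous-time AdamW. For AdaFish, the fluctuation of $v_t$ in a single step gives an explicit lower bound.

**Proposition 5.** *Let $0<\lambda\le1$, $\gamma=\delta=b=1$ and $f(\theta;\xi)=\sin(\sqrt\lambda\,\theta)+\xi(\theta)$. At each step, draw $\xi$ independently and uniformly from the five functions $0,\pm\sin,\pm\cos$. We may take $L=D_g=2$, $\sigma=1$ and $f^*=-2$. For all $\theta_0,\eta,\beta_1,\beta_2$ and every $t$,*

$$
\mathbb E|\nabla\tilde f_t(\theta_t)|^2\ge\frac{\lambda(1-\beta_2)^2}{4000}.
$$

**Proof.** Condition on $g_0,\dots,g_{t-1}$ and put $x=\sqrt\lambda\,\theta_t$. Then $\nabla\tilde f_t(\theta_t)=\sqrt\lambda\,Y$, where $Y=\cos x+v_tx$ and $1\le v_t\le5$. If $|x|\le1/10$, then $Y\ge2/5$, which suffices.

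Suppose that $|x|>1/10$, and let $s=\max\{|\sin\theta_t|,|\cos\theta_t|\}$, so that $s^2\ge1/2$. Three of the five samples give $g_t=\nabla_t$ and $g_t=\nabla_t\pm s$. Hence two samples give values of $g_t^2$ at least $1/2$ apart. The coefficient of $g_t^2$ in $v_t$ is $w_t(\beta_2)\ge1-\beta_2$, so the corresponding values $Y_1,Y_2$ are at least $(1-\beta_2)/20$ apart. The conditional mean of $Y^2$ is therefore at least

$$
\frac{Y_1^2+Y_2^2}5\ge\frac{(Y_1-Y_2)^2}{10}\ge\frac{(1-\beta_2)^2}{4000}.\qquad∎
$$

Thus (2) fails for every $T$ unless $\lambda\le4000\epsilon^2/(1-\beta_2)^2$. The constants of this example do not depend on $\lambda$, and $\Delta\le3$. For fixed $\beta_2$, the order $\epsilon^2$ allowed by Theorem 2(a) is therefore best possible.

## 6 Conclusion

The $\mathcal O(\epsilon^{-4})$ complexity of AdaFish follows from pairing its update with its step and using the triangle and Cauchy–Schwarz inequalities. The printed theorem needs corrected constants and a condition on the weight decay, and we have supplied both. We have not determined whether the factor $\kappa^2$ is optimal, or whether the logarithm in case (b) can be removed.

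## Appendix A. Proof of Theorem 2

Put $X=\langle vp,p\rangle_T^{1/2}$ and $\tau=\epsilon/(2\sqrt c)$. By Lemma 1, all random variables below are bounded, and

$$
\|p\|_T\le X/\sqrt\delta,\qquad\|vp\|_T\le\sqrt c\,X.
$$

**Step 1: noise and lag.** The errors $g_i-\nabla_i$ are martingale differences, and hence orthogonal in $L^2$. The squares of the weights in $z_t$ sum to at most the largest weight, so $\mathbb E\|z_t\|^2\le w_t(\beta_1)\sigma^2/b$. By Lemma 1 and (6),

$$
\|z\|_T^2\le\frac{\sigma^2}b\left(1-\beta_1+\frac{H_T}T\right)\le\frac{\delta\tau^2}{16}.\tag{9}
$$

Next, $\ell_0=0$, and (4) gives $\ell_{t+1}=(1-w_{t+1}(\beta_1))(\ell_t+\nabla_t-\nabla_{t+1})$. Hence $\|\ell_{t+1}\|\le\beta_1(\|\ell_t\|+L\eta\|p_t\|)$. The triangle inequality yields $\|\ell\|_T\le\beta_1(\|\ell\|_T+L\eta\|p\|_T)$. Rearranging and using (6),

$$
\|\ell\|_T+L\eta\|p\|_T\le\frac{L\eta}{1-\beta_1}\|p\|_T\le\frac{\sqrt\delta\,X}4.\tag{10}
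$$

It now suffices to prove $X\le\tau$. This is exactly the second inequality of (7). It also implies the first, because (5), (9) and (10) then give

$$
\|\nabla+\lambda v\theta\|_T\le\|vp\|_T+\|\ell\|_T+\|z\|_T\le\sqrt c\,\tau+\tfrac12\sqrt\delta\,\tau\le\epsilon.
$$

**Step 2: pairing the update with the step.** Suppose that $X>\tau$. Smoothness gives

$$
\eta\langle\nabla_t,p_t\rangle\le f(\theta_t)-f(\theta_{t+1})+\tfrac12L\eta^2\|p_t\|^2,
$$

so $\langle\nabla,p\rangle_T\le\Delta/(\eta T)+L\eta\|p\|_T^2$. Pair (5) with $p$ and write $W=\langle\lambda v\theta,p\rangle_T$. By Cauchy–Schwarz, (6), (9) and (10),

$$
\begin{aligned}
X^2&\le\frac\Delta{\eta T}+\big(\|\ell\|_T+L\eta\|p\|_T\big)\|p\|_T+\|z\|_T\|p\|_T+W\\
&\le\frac{\tau^2}4+\frac{X^2}4+\frac{\tau X}4+W\\
&<\frac34X^2+W.
\end{aligned}
$$

For $\lambda=0$ this is already a contradiction. In general, it remains to check that $W\le X^2/4$.

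**Step 3: the weight decay.** *Case (a).* For $t<T$, Cauchy–Schwarz applied to $\theta_0-\theta_t=\eta\sum_{j<t}p_j$ gives $\mathbb E\|\theta_t-\theta_0\|^2\le\eta^2T^2\|p\|_T^2$. Thus $\|\theta\|_T\le\|\theta_0\|+\eta TX/\sqrt\delta$. Since $X>\tau$,

$$
W\le\lambda\|\theta\|_T\|vp\|_T\le\lambda\left(\frac{2c\|\theta_0\|}\epsilon+\sqrt\kappa\,\eta T\right)X^2\le\frac{X^2}4.
$$

*Case (b).* Expanding $\theta_{t+1}=\theta_t-\eta p_t$ gives

$$
2\eta\langle v_t\theta_t,p_t\rangle=\eta^2\|p_t\|_{v_t}^2+\|\theta_t\|_{v_t}^2-\|\theta_{t+1}\|_{v_t}^2.
$$

Sum over $t$ and drop the final negative term. With $v_{-1}=0$, we obtain

$$
W\le\frac{\eta\lambda}2X^2+\frac1{2\eta T}\sum_{t=0}^{T-1}\mathbb E\langle\theta_t,(\lambda v_t-\lambda v_{t-1})\theta_t\rangle.\tag{11}
$$

Since $\|\theta_{t+1}\|\le(1-\eta\lambda)\|\theta_t\|+\eta D_g/\delta$, induction gives $\|\theta_t\|\le R$. By Lemma 1 and (b),

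$$
W\le\frac{X^2}8+\frac{\lambda cR^2}{2\eta}\left(1-\beta_2+\frac{H_T}T\right)\le\frac{X^2}8+\frac{\tau^2}8\le\frac{X^2}4.
$$

Both cases contradict Step 2. Hence $X\le\tau$, and (7) follows.

Finally, the choice (8) satisfies the first condition of (6) because $H_T/T\le2/\sqrt T\le\alpha$. It satisfies the other two by substitution. Inserting the value of $\alpha$ gives the stated complexities. ∎

**Proof of Remark 3.** Steps 1 and 2 are unchanged. Inequality (11) holds with $\lambda_0$ in its first term and $\lambda_tv_t-\lambda_{t-1}v_{t-1}$ in the sum. For $t\ge1$, Lemma 1 gives $v_t\preceq(1+\kappa w_t(\beta_2))v_{t-1}$, so these summands are nonpositive. Therefore, if $X>\tau$,

$$
W\le\frac{X^2}8+\frac{\lambda_0c\|\theta_0\|^2}{2\eta T}\le\frac{X^2}8+\frac{\tau^2}8\le\frac{X^2}4,
$$

which again contradicts Step 2. ∎
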